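# STRONG CONVERGENCE RATE OF NEAREST NEIGHBOR DENSITY ESTIMATION WITH THE BEST POSSIBLE k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_{n,k}(x)$ be the $k$-NN estimate of a density $f$ at a fixed point $x\in R^d$. Suppose that $f(x)>0$, that $f$ satisfies a $\lambda$-condition at $x$ $(0<\lambda\le2)$, and that the leading bias coefficient is not zero. For $d=1$, Yang and Zhao showed that no $k=o(n)$ chosen in advance gives the error $o(n^{-\lambda/(1+2\lambda)})$. We determine how much can be gained when $k$ may depend on the sample, and even on $f$. If $D_n$ is the smallest error over all $k\le\delta n$, with $\delta$ small, then

$$\limsup_{n\to\infty}\frac{\log\left(n^{3\lambda/(d+2\lambda)}D_n\right)}{\log\log n}=4\quad a.s.$$

We also find the limit law of $n^{3\lambda/(d+2\lambda)}D_n$. It follows that, for a density of smoothness $\alpha>2$ with nonzero Laplacian at $x$, a data-driven $k=o(n)$ can give the strong rate $(\log n/n)^{\alpha/(d+2\alpha)}$ if and only if $\alpha(d-8)<6d$.

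## §1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $R^d$, and fix a point $x$. Write $a_{n,k}$ for the distance from $x$ to its $k$th nearest neighbor among $X_1,\dots,X_n$, and $\omega_d$ for the volume of the unit ball. The estimate of Loftsgaarden and Quesenberry [1] is

$$\hat f_{n,k}(x)=k/(n\omega_da_{n,k}^d).\tag{1}$$

Let $0<\lambda\le2$. We say that $f$ satisfies the *$\lambda$-condition at $x$* if, for some vector $g$ and all $y$ near $x$,

$$|f(y)-f(x)-g\cdot(y-x)|\le C|y-x|^\lambda.\tag{2}$$

For lower bounds we also assume that

$$\lim_{r\to0}\frac1{\omega_dr^{d+\lambda}}\int_{|y-x|\le r}(f(y)-f(x))\,dy=\kappa\ne0.\tag{3}$$

Both conditions hold with $\lambda=2$ if $f$ is twice continuously differentiable near $x$ and has nonzero Laplacian at $x$. For $d=1$, they follow from the corresponding assumptions of [2].

The earlier results closest to ours are the following.

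1) Let $d=1$ and $f(x)>0$. Building on Chen [3], Yang and Zhao [2, Theorem 1] obtained the strong rate $O((\log n/n)^{\lambda/(1+2\lambda)})$ under their $\lambda$-condition. They also showed that under (3) no nonrandom $k=o(n)$ gives $o(n^{-\lambda/(1+2\lambda)})$.

2) The bias and variance in $R^d$ were computed by Mack and Rosenblatt [4]. Later work, such as [5] and [6], gives finite-sample and uniform bounds, again for nonrandom $k$.

3) For $d=1$ and $\lambda=2$, Bhattacharya and Mack [7] proved weak convergence of the error as a process in $k/n^{4/5}$, and used it to study data-driven $k$. The limit process has zeros. This suggests that a random $k$ can beat the bound in 1), but a limit on this scale cannot tell by how much.

We ask what becomes of the bound in 1) when every choice of $k$ is allowed. Put

$$K_n=n^{2\lambda/(d+2\lambda)},\qquad D_n=\min_{1\le k\le m_n}|\hat f_{n,k}(x)-f(x)|,\tag{4}$$

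where $m_n$ is nonrandom and $K_n\log n\le m_n\le n$ for large $n$. The classical rate is $K_n^{-1/2}$. Our results show that the best possible rate is its cube.

**Theorem 1.** *Suppose that $f(x)>0$ and (2) holds. Then for every $\varepsilon>0$,*

$$D_n=O\left(n^{-3\lambda/(d+2\lambda)}(\log n)^{4+\varepsilon}\right)\quad a.s.\tag{5}$$

*If (3) also holds, there is $\delta>0$, depending on $f$ and $x$, such that whenever $m_n\le\delta n$,*

$$\limsup_{n\to\infty}n^{3\lambda/(d+2\lambda)}(\log n)^{-4+\varepsilon}D_n=\infty\quad a.s.\tag{6}$$

*In particular, (6) holds with $|\hat f_{n,k_n}(x)-f(x)|$ in place of $D_n$ for any random integers $k_n$ with $k_n/n\to0$ a.s.*

For $d=1$ and $\lambda=2$, the best strong rate is therefore $n^{-6/5}(\log n)^{4+o(1)}$. In probability there is no logarithm. Put $\gamma=\lambda/d$ and $\beta=\kappa f(x)^{-1-\gamma}\omega_d^{-\gamma}$. Let $B$ be a standard Brownian motion, let $\ell(u)$ be the local time at zero (occupation density) of $B(u)+\beta u^{1+\gamma}$, and put $\Lambda=\int_0^\infty u\,d\ell(u)$.

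**Theorem 2.** *Suppose that $f(x)>0$, that (2) and (3) hold, and that $m_n\le\delta n$. Then $0<\Lambda<\infty$ a.s., and for every $y>0$,*

$$\lim_{n\to\infty}P\{n^{3\lambda/(d+2\lambda)}D_n>yf(x)\}=Ee^{-2y\Lambda}.\tag{7}$$

The minimizing $k$ in (4) depends on the unknown $f(x)$. Nevertheless, Theorem 1 also decides what a genuine statistic can do.

**Theorem 3.** *Let $\alpha>2$. Suppose that $f$ is Hölder smooth of order $\alpha$ near $x$, with $f(x)>0$ and nonzero Laplacian at $x$. If $\alpha(d-8)<6d$, there is $k_n\le n/\log n$, computed from the sample, $x$ and $\alpha$ alone, such that*

$$|\hat f_{n,k_n}(x)-f(x)|=O\left((\log n/n)^{\alpha/(d+2\alpha)}\right)\quad a.s.\tag{8}$$

*If $\alpha(d-8)\ge6d$, then (8) fails for all random integers $k_n$ with $k_n/n\to0$ a.s.*

Thus the lower bound of [2] does not extend to data-driven $k$. For $d\le8$ such a choice can exploit any finite degree of smoothness. For $d\ge9$ it cannot exploit smoothness beyond $6d/(d-8)$.

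The exponents arise as follows. As a function of $k$, the relative error multiplied by $k$ resembles a random walk until the bias takes over, near $k=K_n$. The walk makes about $K_n^{1/2}$ visits to $[-1,1]$, and so comes within about $K_n^{-1/2}$ of zero. Division by $k$ gives $K_n^{-3/2}$. For infinitely many $n$, the last visit occurs near $K_n/(\log n)^2$, which costs $(\log n)^3$. One more logarithm comes from the largest gap among the values of the estimate.

The scale of the last visit is familiar from the work of Chung and Erdős [8] on a single random walk. Here the whole walk changes with $n$, and we need a maximal inequality for the Brownian sheet (Lemma 2). Related results on local times are due to Csörgő, Shi and Yor [9] for the empirical process, and to Khoshnevisan, Révész and Shi [10] for lines of the sheet. The bandwidths of Hazelton [11] and Sain and Scott [12] improve the pointwise rate in a different way, by making the bias vanish.

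All our results concern one fixed point. We do not determine the factor $(\log n)^{o(1)}$ left open by (5) and (6).

## §2. Strong Convergence Rate of $D_n$

From now on $f(x)>0$ and (2) holds. The letters $C,c$ denote positive constants independent of $n,N,k$, and estimates are stated for large $n$ or $N$. Note that $K_n^{1/2}(K_n/n)^\gamma=1$.

Let $V_i=f(x)\omega_d|X_i-x|^d$, with distribution function $H$. Its density $H'$ is the mean of $f/f(x)$ over a sphere centered at $x$. The linear term in (2) has mean zero on such a sphere. Hence, as $v\to0$,

$$H'(v)=1+O(v^\gamma),\qquad\text{and under (3),}\quad H(v)=v+(\beta+o(1))v^{1+\gamma}.\tag{9}$$

Let $t_{n,k}$ be the $k$th smallest of $nV_1,\dots,nV_n$, and put

$$\xi_n(t)=\#\{i\le n:nV_i\le t\}-t.$$

Ties have probability zero, so

$$\hat f_{n,k}(x)/f(x)-1=k/t_{n,k}-1=\xi_n(t_{n,k})/t_{n,k}.\tag{10}$$

Call $k$ an *$\eta$-hit at $n$* if $|k/t_{n,k}-1|\le\eta$. Then $D_n\le\eta f(x)$ if and only if some $k\le m_n$ is an $\eta$-hit at $n$.

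**Lemma 1.** *Write $K=K_N$, $h=K/N$ and $\tau_n(u)=nH^{-1}(hu)$. On a suitable probability space there are a standard Brownian sheet $\mathbb W$ and $\zeta>0$ such that a.s., uniformly in $N\le n\le2N$ and $0\le u\le(\log N)^2$,*

$$K^{-1/2}\xi_n(\tau_n(u))=W_N(n/N,u)+(n/N)b_N(u)+O(N^{-\zeta}).\tag{11}$$

*Here $W_N(s,u)=K^{-1/2}\mathbb W(Ns,hu)$ is a standard Brownian sheet, and $b_N$ is nonrandom, with $b_N(0)=0$ and $|b_N'(u)|\le Cu^\gamma$. Uniformly in this range, $\tau_n(u)=(1+o(1))Kun/N$ and, under (3), $b_N(u)=(\beta+o(1))u^{1+\gamma}$.*

*Proof.* Let $F_n$ be the empirical distribution function of the uniform variables $H(V_i)$. The theorem of Komlós, Major and Tusnády [13] provides a sheet with

$$\sup_{0\le v\le1}|n(F_n(v)-v)-\mathbb W(n,v)+v\mathbb W(n,1)|=O(\log^2n)\quad a.s.$$

Take $v=hu$ and $b_N(u)=K^{-1/2}N(hu-H^{-1}(hu))$. The term $K^{-1/2}hu\mathbb W(n,1)$ is a.s. $O(h^{1/2}\log^3N)$, which proves (11). The other assertions follow from (9) and $K^{1/2}h^\gamma=1$. ∎

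**Lemma 2.** *Let $W$ be a standard Brownian sheet. Let $b(0)=0$, let $b$ have Lipschitz constant at most $C_0$ on $[0,1]$, and put $Y_s(u)=W(s,u)+sb(u)$. For $\varepsilon>0$ and $L\ge L_0(\varepsilon,C_0)$, the following has probability at least $1-L^{-1/2+\varepsilon}$: every path $Y_s$, $1\le s\le2$, makes at least $L^{3/2}$ upcrossings of $[-2L^{-2},2L^{-2}]$ during $1/L\le u\le1$.*

*Proof.* Fix an integer $l>\max(5/\varepsilon,2)$. Constants in this proof may depend on $l$ and $C_0$. By the Cameron–Martin formula and Hölder's inequality, for fixed $s\in[1,2]$ and every Borel set $E$ of paths on $[0,1]$,

$$P(Y_s\in E)\le CP(W(s,\cdot)\in E)^{1-1/l}.\tag{12}$$

We also use the reflection inequality for the sheet (see [14]):

$$P\Big\{\sup_{s\le\rho,\ u\le v}|W(s,u)|\ge y\Big\}\le4\exp\{-y^2/(2\rho v)\}.\tag{13}$$

*Step 1: one path.* Put $R=L^{1/l}$, $A=\lceil L^{1/l^2}\rceil$ and $u_j=R^{j-l}$ for $0\le j\le l$. Call a path good if, for some $j<l$, it makes $A$ upcrossings of $[-2\sqrt{u_j},2\sqrt{u_j}]$ during $[u_j,u_{j+1}]$.

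Condition on $W(s,\cdot)$ up to time $u_j$, and suppose that $|W(s,u_j)|\le A\sqrt{u_j}$. The time needed for these upcrossings is stochastically at most the first passage time over the distance $11A\sqrt{u_j}$. It exceeds $u_{j+1}-u_j$ with probability at most $CA/\sqrt R$. Successive conditioning gives

$$P\{W(s,\cdot)\text{ is not good}\}\le(CA/\sqrt R)^l+2le^{-A^2/4}\le CL^{-1/2+1/l}.$$

By (12), $P\{Y_s\text{ is not good}\}\le CL^{-1/2+2/l}$.

*Step 2: a coarse grid.* Apply Step 1 on a grid in $[1,2]$ with spacing $R^{-2}$. Let $s'$ be a grid point and $j<l$. By (13), except with probability $4e^{-R/8}$,

$$|Y_s(u)-Y_{s'}(u)|\le\sqrt{u_j}\qquad(s'\le s\le s'+R^{-2},\ u\le u_{j+1}).$$

Indeed, the drift contributes at most $C_0u_j/R\le\sqrt{u_j}/2$. Put $\sigma=L^{-1/2}=\sqrt{u_0}$. We conclude that, except with probability $CL^{-1/2+4/l}$, every $Y_s$ makes $A$ upcrossings of $[-\sigma,\sigma]$ during $[1/L,1]$.

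*Step 3: a fine grid.* Put $z=L^{-2}$ and fix $s$. After each upcrossing of $[-3z,3z]$, the path $W(s,\cdot)$ reaches $\sigma$ before $-3z$ with conditional probability $6z/(\sigma+3z)\le6L^{-3/2}$. Each upcrossing of $[-\sigma,\sigma]$ requires a separate such event. Hence the probability of having $A$ upcrossings of $[-\sigma,\sigma]$, but fewer than $L^{3/2}$ of $[-3z,3z]$, during $[1/L,1]$ is at most

$$\binom{\lfloor L^{3/2}\rfloor}{A}(6L^{-3/2})^A\le6^A/A!.$$

This is smaller than any power of $1/L$, and by (12) the same is true for $Y_s$. We may therefore exclude this event at all points of a grid with spacing $L^{-5}$. By (13), except with probability $CL^5e^{-L/8}$, every $Y_s$ is uniformly within $z$ of a path on this grid. Together with Step 2, this proves the lemma. ∎

The next lemma turns crossings into hits.

**Lemma 3.** *Let $1\le k_1\le k_2\le3K_n$ and $1\le z\le K_n^{1/2}/\log n$ be integers, and let $0<k_1\eta z\le1$. The probability that the sequence $\xi_n(k)$, $k_1\le k\le k_2$, makes at least $M$ upcrossings of $[0,z]$, while no $k\le k_2$ is an $\eta$-hit at $n$, is at most*

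$$\exp\{-ck_1\eta z(M-1)\}.$$

*Proof.* Write $\xi=\xi_n$. We have $\xi(k+1)-\xi(k)=\nu_k-1$, where $\nu_k$ counts the points $nV_i$ in $(k,k+1]$. Given the points up to $k$, the remaining points are independent, with the law of $nV_1$ conditioned to exceed $k$. By (9), $\nu_k$ is then binomial with parameters $n-k-\xi(k)$ and $(1+O(K_n^{-1/2}))/(n-k)$. In particular, $\xi$ is a Markov chain whose downward steps have size one.

If $0<\xi(k)<z$, the conditional mean of $\nu_k-1$ is $O(K_n^{-1/2})$, and the conditional probability of $\nu_k=0$ is at least $1/4$. Thus, conditionally,

$$Ee^{-(\nu_k-1)/z}\ge1-\frac{E(\nu_k-1)}z+\frac{P(\nu_k=0)}{2z^2}\ge1.$$

So $1-e^{-\xi/z}$, stopped on leaving $(0,z)$, is a nonnegative supermartingale. Starting from a height $y>0$, the chain reaches $[z,\infty)$ before $0$, and by time $k_2$, with probability at most $2y/z$.

If $\xi(k)\le0$, then conditionally $P(\nu_k=j+1)\le3P(\nu_k=j)/(j+1)$ for all $j$. Hence, given that the next step enters the positive half-line, the height of entry has bounded mean. It follows that, starting from $\xi(k)=0$, the probability $\pi_k$ of reaching $[z,\infty)$ before the next zero, and by time $k_2$, is at most $C/z$.

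Now suppose that $\xi(k)=0$ and $k_1\le k<k_2$. Call the next step *successful* if $\nu_k=1$ and the point lies in $[k+1-k_1\eta/2,\,k+1]$. This has conditional probability at least $p=ck_1\eta$. The point then has rank $k+1$, so $k+1$ is an $\eta$-hit, and $\xi(k+1)=0$.

Let $q$ be the maximum, over starting zeros in $[k_1,k_2)$, of the probability of reaching $[z,\infty)$ by time $k_2$ without a successful step. At a maximizing $k$, the Markov property gives $q\le\pi_k+(1-\pi_k-p)q$. Therefore

$$q\le C/(C+pz)\le\exp(-ck_1\eta z).$$

Between two upcrossings the chain must visit $0$. So $M$ upcrossings without a hit have probability at most $q^{M-1}$. ∎

**Proof of the first part of Theorem 1.** Let $N$ run through the powers of 2, and put $K=K_N$ and $L=(\log N)^{2+\varepsilon}$. Choose the exponent in Lemma 2 so that its exceptional probabilities are summable over these $N$.

By Lemmas 1 and 2 and the Borel–Cantelli lemma, a.s. for large $N$ and all $n\in[N,2N]$, the function $\xi_n$ makes $L^{3/2}$ upcrossings of $[-\frac32\sqrt KL^{-2},\frac32\sqrt KL^{-2}]$ between $\tau_n(1/L)$ and $\tau_n(1)$. Round the times of the low values down and those of the high values up. Since $\xi_n$ decreases at unit speed between upward jumps, this preserves the order of the times and loses at most one in height. Thus the integer sequence makes $L^{3/2}$ upcrossings of $[0,z]$ during $[k_1,k_2]$, where

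$$z=\lceil\sqrt KL^{-2}\rceil,\qquad k_1=\lceil K/(2L)\rceil,\qquad k_2=\lfloor3K\rfloor.$$

Take $\eta=K^{-3/2}L^{3/2}(\log N)^{1+\varepsilon}$. Then $k_1\eta z\to0$. By Lemma 3, for each $n\in[N,2N]$ these upcrossings occur without an $\eta$-hit with probability at most $\exp\{-c(\log N)^{1+\varepsilon}\}$. This is summable over $n$. Hence

$$D_n=O\left(K_n^{-3/2}(\log n)^{4+5\varepsilon/2}\right)\quad a.s.$$

Since $\varepsilon$ is arbitrary, (5) follows. ∎

## §3. An Order Which $D_n$ Cannot Reach

In this section (3) also holds. By (9), we can fix $\delta\in(0,1/2)$ so that for $0<v\le2\delta$,

$$|H'(v)-1|\le\tfrac12,\qquad\tfrac12\le\frac{H(v)-v}{\beta v^{1+\gamma}}\le2.$$

We treat large, small and intermediate values of $k$ in turn.

**Lemma 4.** *Almost surely, for large $n$, no $k\in[K_n\log n,\delta n]$ is a $K_n^{-1/2}$-hit at $n$.*

*Proof.* Let $\beta>0$. A hit at $k$ implies that fewer than $k$ of the points $nV_i$ lie below $k/(1+K_n^{-1/2})$. Since $(k/n)^\gamma\ge K_n^{-1/2}(\log n)^\gamma$, this binomial count has mean between $k(1+c(k/n)^\gamma)$ and $2k$. Chernoff's inequality bounds the probability by

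$$\exp\{-ck(k/n)^{2\gamma}\}=\exp\{-c(k/K_n)^{1+2\gamma}\}\le\exp\{-c(\log n)^{1+2\gamma}\}.$$

This is summable over $k\le n$ and $n$. If $\beta<0$, apply the upper tail bound to the count below $k/(1-K_n^{-1/2})$. ∎

**Lemma 5.** *Let $0<\varepsilon<1$, $K=K_N$ and $h=K/N$. Let $k_0\in[K/(\log N)^2,K]$ be an integer, and put $\eta=k_0^{-3/2}(\log N)^{1-\varepsilon}$. With probability at least $1-(\log N)^{-2}$, there is $n\in[N,N+N/K]$ such that*

(a) *$V_i>h(\log N)^2$ for all $N<i\le n$;*

(b) *no $k\le k_0$ is an $\eta$-hit at $n$.*

*Proof.* Put $n_j=N+j\lceil4\eta N\rceil$ for $1\le j\le M=\lceil N^\theta\rceil$. We take $\theta>0$ so small that

$$n_M/N-1\le K^{-1}N^{-\theta}.\tag{14}$$

This is possible because both $K\eta$ and $K/N$ are bounded by negative powers of $N$. Then (a) holds for $n_M$, and hence for all $n_j$, except with probability $2N^{-\theta}(\log N)^2$.

Under (a), an $\eta$-hit at $n$ with $k\le K_n\log n$ has $t_{n,k}/n\le h(\log N)^2$. The $k$ nearest points therefore belong to the first $N$ observations, and

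$$t_{n,k}=(n/N)t_{N,k}.\tag{15}$$

Thus a hit $k\le k_0$ at $n_j$ implies that $k/t_{N,k}\in I_j$, where $I_j$ is the closed interval with center $n_j/N$ and length $3\eta$. The intervals $I_j$ are disjoint. It suffices to show that one of them contains none of the numbers $k/t_{N,k}$, $k\le k_0$.

In this proof, let $\nu_k$ count the points $NV_i$, $i\le N$, in the cell $(k-\frac12,k+\frac12]$, and let $S_k$ count those to its left. Call $k$ *active* if $t_{N,k}$ lies in this cell, that is, if $S_k<k\le S_k+\nu_k$. By (14), only an active $k\le k_0$ can have $k/t_{N,k}\in I_j$. Put

$$Q=\sum_{k\le k_0}\nu_k1\{k\text{ is active}\}.$$

We claim that, except with probability $o((\log N)^{-2})$,

$$\max_{k\le k_0}\nu_k\le\log N,\qquad Q\le\sqrt{k_0}(\log N)^{\varepsilon/2}.\tag{16}$$

The first inequality follows from the binomial tail bound. For the second, let $\mathcal G_l$ be generated by $S_1,\nu_1,\dots,\nu_l$. If $S_{l+1}\ge k_0$, no $k\in(l,k_0]$ is active. Otherwise, for $l<k\le k_0$, the conditional law of $S_k-S_{l+1}$ is binomial, with all atoms at most $C(k-l)^{-1/2}$. Given $\mathcal G_{k-1}$, the count $\nu_k$ is stochastically dominated by a variable $\nu\sim\mathrm{Bin}(N,2/N)$. Splitting according to $S_k=k-i$, we obtain

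$$E[\nu_k1\{k\text{ is active}\}\mid\mathcal G_l]\le C(k-l)^{-1/2}\sum_{i\ge1}E[\nu;\nu\ge i]\le C(k-l)^{-1/2}.$$

So the part of $Q$ remaining after any stopping time has conditional mean at most $C_1\sqrt{k_0}$. It exceeds $2C_1\sqrt{k_0}$ with conditional probability at most $1/2$. Stop each time the sum has increased by more than this amount. When all $\nu_k\le\log N$, each such increase is at most $3C_1\sqrt{k_0}$. Hence, for integers $r\ge1$,

$$P\{Q>3C_1r\sqrt{k_0},\ \max\nu_k\le\log N\}\le2^{-r}.$$

Taking $r=\lfloor(\log N)^{\varepsilon/2}/(3C_1)\rfloor$ proves (16).

Now condition on $\mathcal G_{k_0}$, and suppose that (16) holds. The variables $t_{N,k}$ with active $k$ are conditionally independent, and their densities are at most $3\nu_k$. Therefore the conditional probability $p_{j,k}$ of $k/t_{N,k}\in I_j$ satisfies $p_{j,k}\le Ck_0\eta\nu_k\le1/2$. Let $A_j$ be the event that $I_j$ contains none of these numbers. Conditionally, with products over active $k\le k_0$,

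$$P(A_j)=\prod_k(1-p_{j,k})\ge\exp(-Ck_0\eta Q)\ge\exp\{-C(\log N)^{1-\varepsilon/2}\}\ge N^{-\theta/2}.$$

Since the intervals are disjoint, for $i\ne j$ we have

$$P(A_i\cap A_j)=\prod_k(1-p_{i,k}-p_{j,k})\le P(A_i)P(A_j).$$

By Chebyshev's inequality, the conditional probability that no $A_j$ occurs is at most $1/\sum_jP(A_j)\le N^{-\theta/2}$. ∎

**Lemma 6.** *Let $0<\varepsilon<1$ and $N_j=\lfloor\exp(j^{1+\varepsilon/2})\rfloor$. For $N=N_j$, write $K=K_N$ and $L=(\log N)^{2-\varepsilon}$. Almost surely, for infinitely many $j$,*

$$|\xi_N(t)|\ge\sqrt{K/L}\qquad\text{for all }t\in[2K/L,\ \tfrac12K(\log N)^2].\tag{17}$$

*Proof.* We take $\beta>0$; for $\beta<0$, change the signs of $\xi_N$ and the sheet. In the notation of Lemma 1, put

$$B_j(u)=W_N(1,u)-W_N(N_{j-1}/N,u).$$

These are independent Brownian motions, with variance parameters in $[1/2,1]$ for large $j$. Let $E_j$ be the event

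$$B_j(u)+\tfrac12\beta u^{1+\gamma}\ge2L^{-1/2}\qquad\text{for all }u\ge1/L.$$

It occurs if the following three things happen in succession.

1) $B_j(1/L)\ge3L^{-1/2}$. This has probability at least $c$.

2) The path then reaches $[1,\infty)$, at a time $\tau$, before reaching $2L^{-1/2}$. This has conditional probability at least $L^{-1/2}$.

3) $B_j(\tau+u)-B_j(\tau)\ge-\frac12-\frac12\beta u^{1+\gamma}$ for all $u\ge0$. This has conditional probability at least $c$.

Thus $P(E_j)\ge cL^{-1/2}\ge cj^{-1+\varepsilon^2/4}$. By independence, infinitely many $E_j$ occur a.s.

Moreover, $N_{j-1}/N_j\le2\exp(-j^{\varepsilon/2})$. By (13) and the Borel–Cantelli lemma, a.s. for large $j$,

$$\sup_{u\le(\log N)^2}|W_N(N_{j-1}/N,u)|\le\tfrac12L^{-1/2}.$$

On $E_j$, Lemma 1 now gives $\xi_N(\tau_N(u))\ge\sqrt{K/L}$ for $1/L\le u\le(\log N)^2$. This range contains the one in (17). ∎

**Proof of the second part of Theorem 1.** Use the notation of Lemma 6, and apply Lemma 5 with $k_0=\lceil4K/L\rceil$. Then

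$$\eta\ge cK^{-3/2}(\log N)^{4-5\varepsilon/2}.$$

Since $\sum_j(\log N_j)^{-2}<\infty$, the conclusion of Lemma 5 holds a.s. for all large $j$. Take a large $j$ for which (17) also holds, and let $n$ be given by Lemma 5.

Suppose that some $k\le\delta n$ is an $\eta$-hit at $n$. By Lemma 4 and (b), we have $k_0<k<K_n\log n$. By (15), $t_{N,k}$ lies in $[k/2,2k]$, hence in the range of (17), and

$$|k/t_{N,k}-1|\le2\eta+1/K.$$

But (10) and (17) give $|k/t_{N,k}-1|\ge K^{-1/2}(\log N)^{-3}$, a contradiction for large $N$.

Therefore $D_n>\eta f(x)$ for infinitely many $n$. Since $\varepsilon$ is arbitrary, (6) follows. The last assertion of the theorem follows by taking $m_n=\lfloor\delta n\rfloor$. ∎

## §4. Limit Law of $D_n$ and Data-Driven Choice of $k$

**Proof of Theorem 2.** On bounded time intervals, the law of $B(u)+\beta u^{1+\gamma}$ is equivalent to Wiener measure. Also, this process has a finite last zero. Hence $0<\Lambda<\infty$ a.s.

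Fix $y,T>0$, and put $K=K_n$, $\eta=yK^{-3/2}$ and $\Lambda_T=\int_0^Tu\,d\ell(u)$. Let $Z$ be the number of $\eta$-hits $k\le TK$ at $n$. Put $\Phi(t)=-n\log(1-H(t/n))$. By Rényi's representation of exponential order statistics, jointly in $k$,

$$\Phi(t_{n,k})\overset d=\sum_{i\le k}\frac n{n-i+1}\mathcal E_i,$$

where the $\mathcal E_i$ are independent standard exponential variables.

A hit at $k$ means that $\Phi(t_{n,k})$ lies in a certain interval containing $\Phi(k)$. By (9), uniformly in $k\le TK$, this interval has length $2k\eta(1+o(1))$, and

$$\Phi(k)-E\Phi(t_{n,k})=\sqrt K\{\beta(k/K)^{1+\gamma}+o(1)\}.$$

Increments of $\Phi(t_{n,k})$ over disjoint ranges of $k$ are independent. The increment from $k$ to $k'$ has a log-concave density and variance $(k'-k)(1+o(1))$, so its density is at most $C(k'-k)^{-1/2}$. When $k'-k\to\infty$, the standardized increment is asymptotically normal. By log-concavity, its density then converges locally uniformly.

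Write $E\binom Zr$ as a sum over $k_1<\dots<k_r$, and put $u_i=k_i/K$ and $u_0=0$. Each term is at most

$$(C/K)^r\prod_i(u_i-u_{i-1})^{-1/2},$$

where $C$ depends on $T$ and $y$. Let $\varphi_v$ be the $N(0,v)$ density. Dominated convergence gives

$$E\binom Zr\to(2y)^r\int_{0<u_1<\dots<u_r<T}\prod_{i=1}^ru_i\,\varphi_{u_i-u_{i-1}}\big(\beta u_i^{1+\gamma}-\beta u_{i-1}^{1+\gamma}\big)\,du.$$

By Kac's moment formula for local time, the limit equals $(2y)^rE\Lambda_T^r/r!$. It is at most $C^r/\Gamma(1+r/2)$, which is summable in $r$. The Bonferroni inequalities therefore yield

$$P(Z=0)\to Ee^{-2y\Lambda_T}.\tag{18}$$

It remains to exclude hits with $TK<k\le m_n$. By Lemma 4, we need only consider $k<K\log n$. At such a hit, $|\xi_n(t_{n,k})|\le\eta t_{n,k}=o(1)$. Lemma 1, with $N=n$, then shows that outside an event of probability $o(1)$,

$$|W_n(1,u)|\ge\tfrac12|\beta|u^{1+\gamma}\qquad\text{for some }u\ge T/2.$$

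The probability of this last event does not depend on $n$ and tends to zero as $T\to\infty$. Letting $T\to\infty$ in (18) proves (7). ∎

**Proof of Theorem 3.** Conditions (2) and (3) hold with $\lambda=2$, so the exponent in Theorem 1 is $6/(d+4)$. The inequality $\alpha(d-8)<6d$ is equivalent to

$$\alpha/(d+2\alpha)<6/(d+4).\tag{19}$$

Suppose that (19) holds. Let $\tilde f_n(x)$ be a kernel estimate with bandwidth $w=(\log n/n)^{1/(d+2\alpha)}$. We use a bounded, compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor\alpha\rfloor$ vanish. The bias is $O(w^\alpha)$. Bernstein's inequality and the Borel–Cantelli lemma then give $|\tilde f_n(x)-f(x)|=O(w^\alpha)$ a.s.

Take $m_n=\lfloor n/\log n\rfloor$, and let $k_n$ be the smallest minimizer of $|\hat f_{n,k}(x)-\tilde f_n(x)|$ over $k\le m_n$. By the triangle inequality,

$$|\hat f_{n,k_n}(x)-f(x)|\le D_n+2|\tilde f_n(x)-f(x)|.$$

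Now (8) follows from (5) and (19).

If (19) fails, then (8) would imply an error $O(n^{-6/(d+4)}\log n)$ a.s. This contradicts the last assertion of Theorem 1. ∎

## References

[1] Loftsgaarden, D. O. & Quesenberry, C. P., *Ann. Math. Statist.*, **36** (1965), 1049.

[2] Yang Zhenhai & Zhao Lincheng, Uniform strong convergence rate of nearest neighbor density estimation, *Chin. Ann. of Math.*, **5B** (3) (1984).

[3] Chen Xiru, *Scientia Sinica* (Chinese edition), no. 12 (1981), 1419.

[4] Mack, Y. P. & Rosenblatt, M., *J. Multivariate Anal.*, **9** (1979), 1.

[5] Dasgupta, S. & Kpotufe, S., Optimal rates for k-NN density and mode estimation, *Adv. Neural Inf. Process. Syst.*, **27** (2014).

[6] Zhao, P. & Lai, L., Analysis of KNN density estimation, arXiv:2010.00438.

[7] Bhattacharya, P. K. & Mack, Y. P., *Ann. Statist.*, **15** (1987), 976.

[8] Chung, K. L. & Erdős, P., *Trans. Amer. Math. Soc.*, **72** (1952), 179.

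[9] Csörgő, M., Shi, Z. & Yor, M., *Bernoulli*, **5** (1999), 1035.

[10] Khoshnevisan, D., Révész, P. & Shi, Z., *Ann. Inst. H. Poincaré Probab. Statist.*, **40** (2004), 1.

[11] Hazelton, M. L., *Statist. Probab. Lett.*, **38** (1998), 305.

[12] Sain, S. R. & Scott, D. W., *Scand. J. Statist.*, **29** (2002), 441.

[13] Komlós, J., Major, P. & Tusnády, G., *Z. Wahrsch. Verw. Gebiete*, **32** (1975), 111.

[14] Orey, S. & Pruitt, W. E., *Ann. Probab.*, **1** (1973), 138.
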